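\documentclass[twocolumn,secthm]{autart}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{On Global Stability in Linear Periodic Extremum Seeking with Quadratic Costs: Impossible for an Unknown Sensor Lag, Possible for an Unknown Actuator Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Extremum seeking, Hybrid systems, Fundamental limitations, Optimization.
\end{keyword}

\begin{abstract}
We study the global stability of \emph{linear seekers}: finite-dimensional, time-periodic hybrid controllers that have piecewise analytic coefficients and are affine in their state and in the measured cost. This class contains classical extremum seeking with periodic dithers and linear filters of any order, as well as persistently resetting learning integrators with gradient or heavy-ball updates. We prove three results. First, on a static cost that grows at least like $\|u\|^\alpha$ with $\alpha>1$, a linear seeker is free of finite escape times if and only if it is equivalent to a bank of resetting integrators and samplers. Second, suppose that a strongly convex quadratic cost is measured through a first-order lag. Then \emph{every} linear seeker that uses its measurement has unbounded solutions, for all time constants outside a set of Hausdorff dimension zero. Hence no design in this class is globally stable on an interval of time constants, however fast the sensor is. The proof continues the time constant to negative values and returns to positive ones by potential theory. Third, the conclusion is reversed when the same lag acts on the input. We construct one linear seeker that globally stabilizes an arbitrarily small neighborhood of the minimizer for every actuator time constant, with no time-scale separation, and for every strongly convex quadratic cost whose Hessian obeys known bounds.
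\end{abstract}

\end{frontmatter}

\section{Introduction}
Extremum seeking (ES) optimizes the steady-state output of a plant using only measurements of that output. Its standard guarantees are local \cite{krstic2000,ariyur2003} or semi-global \cite{teel2001,tan2006,durr2013}: the controller must be tuned again for each bounded set of initial conditions. This is also the case for fast schemes designed for plants with linear actuator and sensor dynamics \cite{moase2012}. Global guarantees have been obtained by restricting the growth of the cost \cite{mimmo2022,abdelgalil2024}, or by making the controller nonlinear, for example through state-dependent probing \cite{lauand2023} or sliding modes \cite{aminde2024}. For a recent analysis of periodic solutions in the scalar static case, see \cite{karafyllis2026}.

Abdelgalil and Poveda \cite{prli} found another route. Their \emph{persistently resetting learning integrators} (PRLIs) freeze the decision variable during each dither period, integrate the demodulated cost, and then update and reset. With gradient or heavy-ball updates, this controller is as linear as the classical one. Yet it is globally stable on static quadratic costs, where the classical loop can escape in finite time. For dynamic plants, the guarantee in \cite{prli} is again semi-global.

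This leaves two questions. Is the resetting structure necessary, or could better filters and dithers do the same job? And is the loss of global stability for dynamic plants caused by the singular perturbation argument, by the particular controller, or by an obstruction that no linear design can avoid? We address both questions for \emph{linear seekers}, that is, finite-dimensional periodic hybrid controllers with piecewise analytic coefficients that are affine in the state and the measurement. Their order, dither, and number of updates per period are arbitrary. The results are as follows.

\begin{enumerate}
\item \emph{Resetting integrators are necessary.} On a static cost that grows at least like $\|u\|^\alpha$, $\alpha>1$, a linear seeker has no finite escape times if and only if it is equivalent to a bank of resetting integrators and samplers (Theorem \ref{thm:static}).
\item \emph{No linear seeker tolerates an unknown sensor lag.} Let a strongly convex quadratic cost be measured through a first-order lag with time constant $\varepsilon$. Every linear seeker that uses its measurement has unbounded solutions, for all $\varepsilon$ outside a set of Hausdorff dimension zero (Theorem \ref{thm:sensor}). For seekers of the resetting type and most small $\varepsilon$, the displacements of the minimizer along a given line that keep the loop bounded form a set of length $e^{O(1/\varepsilon)}$. A PRLI with a dead time attains this order (Section \ref{sec:size}). Each such seeker also fails on some arbitrarily fast linear plants with quadratic output (Theorem \ref{thm:lq}).
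\item \emph{One linear seeker tolerates every actuator lag.} Let the first-order lag act on the input instead. We give a linear seeker with a globally asymptotically stable periodic solution near the minimizer, for all $\varepsilon\in(0,\infty)$ and all strongly convex quadratic costs with a known bound on the Hessian (Theorem \ref{thm:actuator}). The PRLI with gradient descent does not have this property (Example \ref{ex:prli}).
\end{enumerate}

We are not aware of earlier impossibility results that hold for all linear seekers. The difficulty is that a controller of high order can cancel the quadratic terms of the loop in unexpected ways. The third result shows that it can even do so without knowing the plant. We avoid analyzing such cancellations by observing that none can occur when the sensor has a small \emph{negative} time constant. We then transfer this information to positive time constants.

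Several ingredients are borrowed. The escape rate of a homogeneous polynomial map is a standard object in complex dynamics \cite{hubbard1994}, and bounding a growth rate from below through subharmonicity is an idea of Herman \cite{herman1983}. The blow-up argument in Section \ref{sec:static} is of a type familiar for Volterra equations \cite{roberts1998}. The seeker of Section \ref{sec:actuator} is related to input shaping \cite{singer1990}, with the difference that the pole it avoids exciting is unknown.

Section \ref{sec:prelim} defines linear seekers and collects the tools. Section \ref{sec:static} treats static maps, and Section \ref{sec:sensor} contains the impossibility results for dynamic plants. Section \ref{sec:actuator} treats actuator lags. Section \ref{sec:examples} gives three worked examples, and Section \ref{sec:conclusion} concludes.

\section{Notation, Definitions, and Preliminaries}\label{sec:prelim}
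\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{J}$ for the norm of $L^2(J)$, and $|\mathcal{B}|$ for the Lebesgue measure of $\mathcal{B}\subset\mathbb{R}$. The positive reals are denoted by $\mathbb{R}_+$. The letters $c$ and $C$ denote positive constants that may change from line to line. A \emph{quadratic cost} is a function
\begin{align}\label{eq:cost}
\phi(u)=\phi^\star+Q(u-u^\star),\quad Q(w)=\tfrac12 w^\top Hw,
\end{align}
on $\mathbb{R}^n$ with $H=H^\top\succ0$. For complex $w$, the form $Q$ is given by the same formula, without conjugation. Given a time constant $\varepsilon$, we always write $\lambda=1/\varepsilon$.

\subsection{Linear Seekers}
Let $0=t_0<t_1<\cdots$, and call $I_j=[t_j,t_{j+1}]$ the $j$th \emph{window}.

\begin{defn}\label{def:seeker}
A \emph{linear seeker} has a state $x\in\mathbb{R}^N$, receives a measurement $y\in\mathbb{R}$, and produces the plant input $u\in\mathbb{R}^n$. On $I_j$ it flows according to
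\begin{subequations}\label{eq:seeker}
\begin{align}
\dot x&=A_j(t)x+B_j(t)y+f_j(t),\\
u&=C_j(t)x+d_j(t),
\end{align}
and at the end of $I_j$ it jumps according to
\begin{align}
x^+=J_jx+b_jy+g_j.
\end{align}
\end{subequations}
The functions $A_j,B_j,C_j$ are real analytic on a neighborhood of $I_j$, and $f_j,d_j$ are continuous. For some $q\geq1$, window $j+q$ and its data are the translates by $t_q$ of window $j$ and its data, for all $j$.
\end{defn}

Adding a timer and a window counter turns \eqref{eq:seeker} into a hybrid dynamical system in the sense of \cite{goebel2012}. Accordingly, solutions may start from any state and at any time. We omit the jump counter from the notation, so the value of a signal at $t_j$ depends on the window under consideration. Jumps may be trivial, and the term $b_jy$ allows for sampling.

An example is the PRLI with gradient descent from \cite{prli}. On the $k$th unit period, with local time $\tau\in[0,1]$, it reads
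\begin{subequations}\label{eq:prli}
\begin{align}
u&=\hat u_k+av(\tau),\\
\hat u_{k+1}&=\hat u_k-\frac{\gamma}{a}\int_0^1v(\tau)y\,\mathrm{d}\tau,
\end{align}
\end{subequations}
where $a,\gamma>0$ and $v$ is an \emph{unbiased persistently exciting} (UPE) function: $v$ is continuous, $\int_0^1v=0$, and $\int_0^1vv^\top=I$. This is a linear seeker whenever $v$ is piecewise analytic, and so is its heavy-ball version.

Let $\Phi_j$ be the transition matrix of $A_j$, and set
\begin{gather*}
E_j(t)=C_j(t)\Phi_j(t,t_j),\quad W_j(s)=\Phi_j(t_j,s)B_j(s),\\
K_j(t,s)=E_j(t)W_j(s).
\end{gather*}
Thus $K_j$ is the impulse response from $y$ to $u$ within $I_j$.

\begin{defn}\label{def:holding}
Regard $y$ as a free signal that is continuous on each window. Window $j$ \emph{hears} window $i\leq j$ if changing $y$ on $I_i$ alone can change $u$ on $I_j$. The seeker is \emph{responsive} if some window hears some window. It is \emph{holding} if no window hears itself, that is, if $K_j\equiv0$ for all $j$.
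\end{defn}

A seeker that is not responsive ignores the cost and cannot optimize it.

\subsection{Tools from Potential Theory}
We allow subharmonic functions to be identically $-\infty$. Items (a) and (b) below can be found in \cite{ransford1995,armitage2001}. Item (c) is a rescaled form of a theorem of P\'olya \cite{aigner2018}.

\begin{lem}\label{lem:tools}\normalfont
(a) If $w:\mathbb{C}\to\mathbb{C}^m$ is entire, then $\log\|w\|$ is subharmonic. A nonincreasing limit of subharmonic functions on a disc is subharmonic.

(b) If $h\not\equiv-\infty$ is subharmonic on $\mathbb{C}$, then $\{h=-\infty\}$ has Hausdorff dimension zero.

(c) If $P$ is a real polynomial of degree $D\geq1$ with leading coefficient $p_D$, then, for all $M>0$,
\begin{align*}
|\{r\in\mathbb{R}:|P(r)|\leq M\}|\leq4(M/|p_D|)^{1/D}.
\end{align*}
\end{lem}

We also need the following standard estimate.

\begin{lem}\label{lem:mean}\normalfont
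Let $h$ be subharmonic on $\mathbb{C}$, with $h(\lambda)\leq C_0(1+|\lambda|)$ for some $C_0>0$ and $h(-\Lambda)>-\infty$ for some $\Lambda\geq1$. Then there is $C$ such that $\int_\sigma^{2\sigma}|h|\,\mathrm{d}\lambda\leq C\sigma^2$ for all $\sigma\geq\Lambda$.
\end{lem}
\begin{pf}
On the disc with center $-\Lambda$ and radius $6\sigma$, the function $\psi=C_0(1+7\sigma)-h$ is nonnegative and superharmonic. Rescale this disc to the unit disc. Then $[\sigma,2\sigma]$ becomes a segment $J\subset\{|z|\leq1/2\}$ of length $1/6$, and $\psi(0)\leq C\sigma$. It suffices to bound the mean of $\psi$ over $J$ by an absolute constant times $\psi(0)$.

By the Riesz decomposition, $\psi$ is the sum of a nonnegative harmonic function and a Green potential $\int G(\cdot,z')\,\mathrm{d}\nu(z')$ with $\nu\geq0$. Harnack's inequality gives the required bound for the harmonic part, and also for $G(\cdot,z')$ when $|z'|\geq3/4$. If $|z'|<3/4$, then $G(0,z')\geq\log(4/3)$, while $G(z,z')\leq\log(2/|z-z'|)$ has a uniformly bounded mean over $J$. \hfill $\blacksquare$
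\end{pf}

\section{Necessity of Resetting Integrators: Static Maps}\label{sec:static}
In this section, the loop is closed by $y=\phi(u)$. We show that the absence of finite escape times, which is much weaker than stability, already forces the architecture
\begin{subequations}\label{eq:normal}
\begin{gather}
\dot\eta=0,\quad\dot p=W_j(t)y,\quad u=E_j(t)\eta+\tilde d_j(t),\\
\eta^+=M_j(\eta+p)+b_jy+\tilde g_j,\quad p^+=0.
\end{gather}
\end{subequations}
Here $p$ is a bank of resetting integrators, and $\eta$ is the state of a linear discrete-time algorithm.

\begin{thm}\label{thm:static}\normalfont
Let $\phi$ be locally Lipschitz and satisfy $\phi(u)\geq c_0\|u\|^\alpha-c_1$ with $c_0>0$ and $\alpha>1$. For a linear seeker, the following are equivalent:
\begin{enumerate}
\item every maximal solution of the loop with $y=\phi(u)$ is complete;
\item the seeker is holding;
\item the seeker maps $(x(0),y)$ to the same input $u$ as a system \eqref{eq:normal} with $\eta(0)=x(0)$ and $p(0)=0$.
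\end{enumerate}
\end{thm}
\begin{pf}
On $I_j$, let $\eta=x(t_j)$ and $p(t)=\int_{t_j}^tW_jy\,\mathrm{d}s$. Then $x(t)=\Phi_j(t,t_j)(\eta+p(t))$, up to a term that depends only on $f_j$. If the seeker is holding, then $E_j(t)p(t)=0$, which gives \eqref{eq:normal} with $M_j=J_j\Phi_j(t_{j+1},t_j)$. Conversely, no window of \eqref{eq:normal} hears itself. Hence (2) and (3) are equivalent.

If (2) holds, the initial state determines $u$ as a continuous function on the rest of the current window. The state then solves a linear equation with a continuous forcing term. Repeating this on each window proves (1).

Now suppose that (2) fails. Then, for some $j$, a row $e(t)$ of $E_j(t)$ is such that $k(t,s)=e(t)W_j(s)\not\equiv0$. By analyticity, there is a least $m\geq0$ with $\partial_t^mk(s,s)\not\equiv0$. Choose $s_0$ in the interior of $I_j$ where neither this function nor $e$ vanishes. Let $w$ be the corresponding coordinate of $u$. After changing the signs of $e$ and $w$ if needed, Taylor's formula gives $\delta>0$ such that
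\begin{align*}
k(t,s)\geq c(t-s)^m,\qquad e(t)e(s_0)^\top\geq c,
\end{align*}
for $s_0\leq s\leq t\leq s_0+\delta<t_{j+1}$.

Start from $x(s_0)=R\,\Phi_j(s_0,t_j)e(s_0)^\top$ with $R>0$. If the solution exists on $[s_0,s_0+\delta]$, then on this interval
\begin{align*}
w(t)\geq cR-C+c\int_{s_0}^t(t-s)^m|w(s)|^\alpha\,\mathrm{d}s,
\end{align*}
with constants independent of $R$. Let $\mu_i$ be the minimum of $w$ on $[s_0+\delta(1-2^{-i}),s_0+\delta]$. For large $R$, we get $\mu_0\geq cR-C>0$ and $\mu_{i+1}\geq c\,2^{-(m+1)i}\mu_i^\alpha$. Taking logarithms and summing yields
\begin{align*}
\alpha^{-i}\log\mu_i\geq\log\mu_0-C\sum_{l\geq0}(1+l)\alpha^{-l}.
\end{align*}
The right-hand side is positive for large $R$, so $\mu_i\to\infty$. This contradicts $\mu_i\leq w(s_0+\delta)$. Hence (1) fails. \hfill $\blacksquare$
\end{pf}

\begin{cor}\label{cor:smooth}\normalfont
Consider a responsive linear seeker with trivial jumps, whose coefficients $A,B,C$ are analytic on all of $\mathbb{R}$. For every cost as in Theorem \ref{thm:static}, some solution escapes in finite time.
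\end{cor}
\begin{pf}
The impulse response $C(t)\Phi(t,s)B(s)$ is analytic on $\mathbb{R}^2$ and is not identically zero. Hence it does not vanish identically on $I_0\times I_0$. \hfill $\blacksquare$
\end{pf}

\section{Interconnections with Dynamic Plants: Sensor Lags}\label{sec:sensor}
We now measure a quadratic cost through the plant
\begin{align}\label{eq:sensor}
\varepsilon\dot y=-y+\phi(u).
\end{align}
For constant $u$, this plant is globally exponentially stable, and its steady-state output is $\phi(u)$. The following theorem is the main result of the paper.

\begin{thm}\label{thm:sensor}\normalfont
For every responsive linear seeker and every $H\succ0$, there is a set $\mathcal{E}\subset\mathbb{R}_+$ of Hausdorff dimension zero with the following property. If $\varepsilon\in\mathbb{R}_+\setminus\mathcal{E}$ and $\phi$ is a quadratic cost with Hessian $H$, then the loop \eqref{eq:seeker}, \eqref{eq:sensor} has a solution along which $u$ is unbounded.
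\end{thm}

In particular, for almost every $\varepsilon$, no compact set is globally asymptotically stable. The exceptional set cannot be dispensed with, because a seeker can be tuned to finitely many known time constants (Example \ref{ex:tuned}).

\subsection{The Escape Rate of a Holding Seeker}
Theorem \ref{thm:static} will take care of seekers that are not holding. For holding seekers, we prove a more precise statement. Fix $\xi\in\mathbb{R}^N$ and $e\in\mathbb{R}^n$ such that
\begin{align}\label{eq:direction}
E_0(t)\xi-e\not\equiv0\quad\text{on }I_0.
\end{align}
Given $x^0$, $y^0$, and $r\in\mathbb{R}$, consider the solution with
\begin{align}\label{eq:family}
x(0)=x^0+r\xi,\quad y(0)=y^0,
\end{align}
and with the cost $\phi(u-re)$ in \eqref{eq:sensor}. The case $e=0$ describes a line of initial states. The case $\xi=0$ describes a displacement of the minimizer when the loop is in a given state. Let $\mathcal{B}_\varepsilon$ be the set of all $r$ for which
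\begin{align*}
\limsup_{t\to\infty}\,t^{-1}\log\log(3+\|u(t)\|)=0.
\end{align*}
This set contains every $r$ for which $u$ is bounded. Outside it, $u$ grows doubly exponentially along a sequence of times.

\begin{thm}\label{thm:rate}\normalfont
Let the seeker be responsive and holding, let $\phi$ be a quadratic cost, and let \eqref{eq:direction} hold. There is a subharmonic function $h$ on $\mathbb{C}$, depending only on the seeker, $H$, $\xi$, and $e$, such that $h(\lambda)\leq C(1+|\lambda|)$, $h(-\Lambda)>-\infty$ for some $\Lambda\geq1$, and
\begin{align}\label{eq:length}
|\mathcal{B}_\varepsilon|\leq4\exp(-h(1/\varepsilon)),\qquad\forall\,\varepsilon\in\mathbb{R}_+.
\end{align}
\end{thm}
\begin{pf}
\emph{Step 1: Blocks and leading coefficients.} Let $j_0=0$, and let $j_{k+1}$ be the first window that hears some window $i\geq j_k$. It exists because the seeker is responsive and periodic, and $j_{k+1}>j_k$ because the seeker is holding. Put $T_k=t_{j_k}$, and call $\mathcal{I}_k=[T_k,T_{k+1}]$ the $k$th \emph{block}. Up to translation, a block and its successor are determined by $j_k$ modulo $q$. Hence there are finitely many types of blocks, and all constants below can be taken independent of $k$.

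By construction, the input on a block does not depend on the measurements made in that block. If $x_k$ is the state at the start of block $k$, we can therefore write
\begin{subequations}\label{eq:block}
\begin{align}
u(t)&=F_k(t)x_k+\bar d_k(t),\quad t\in\mathcal{I}_k,\\
x_{k+1}&=\bar M_kx_k+\int y\,\mathrm{d}\beta_k+\bar g_k.
\end{align}
\end{subequations}
Here $\beta_k$ is an $\mathbb{R}^N$-valued measure on $(T_k,T_{k+1}]$. On each window it has an analytic density, and possibly an atom at the right endpoint. None of these data depends on $\lambda$. On $\mathcal{I}_k$, with $\omega_k=u-re$, the plant gives
\begin{align*}
y(\tau)=\mathrm{e}^{-\lambda(\tau-T_k)}y(T_k)+\lambda\!\int_{T_k}^\tau\!\mathrm{e}^{-\lambda(\tau-s)}\phi(\omega_k(s))\,\mathrm{d}s.
\end{align*}
By induction, $x_k$, $y(T_k)$, and $\omega_k$ are polynomials in $r$ of degree at most $2^k$. Let $w_k$ be the coefficient of $r^{2^k}$ in $\omega_k$. It belongs to the finite-dimensional space $\mathcal{V}_k$ spanned by the columns of $F_k$ and the constant functions. Collecting the terms of degree $2^{k+1}$, we obtain $w_0=F_0\xi-e$ and
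\begin{subequations}\label{eq:top}
\begin{align}
w_{k+1}(t)&=F_{k+1}(t)\int Y_\lambda[w_k]\,\mathrm{d}\beta_k,\label{eq:top-a}\\
Y_\lambda[w](\tau)&=\lambda\int_{T_k}^\tau\mathrm{e}^{-\lambda(\tau-s)}Q(w(s))\,\mathrm{d}s.\label{eq:top-b}
\end{align}
\end{subequations}
This recursion makes sense for every $\lambda\in\mathbb{C}$. It defines $w_k$ as an entire function of $\lambda$ with values in the complexification of $\mathcal{V}_k$, and $w_k$ is real for real $\lambda$. Moreover,
\begin{align}\label{eq:upper}
\|w_{k+1}\|_{\mathcal{I}_{k+1}}\leq\Gamma(|\lambda|)\,\|w_k\|_{\mathcal{I}_k}^2,
\end{align}
where $\Gamma(R)=\mathrm{e}^{C(1+R)}$.

\emph{Step 2: No cancellation occurs for very negative $\lambda$.} Window $j_{k+1}$ hears a window of block $k$. Hence there is $t^\sharp\in I_{j_{k+1}}$ such that some coordinate $\zeta$ of the measure $F_{k+1}(t^\sharp)\beta_k$ is nonzero. Let $\tau^*$ be the largest point of the support of $\zeta$. By analyticity, $\tau^*$ is the right endpoint of a window, so $I_{j_k}\subset[T_k,\tau^*]$. We claim that, after changing the sign of $\zeta$ if needed, all large $\Lambda$ satisfy
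\begin{align}\label{eq:positive}
m(s):=\int_{(s,\tau^*]}\mathrm{e}^{\Lambda(\tau-s)}\,\mathrm{d}\zeta(\tau)>0
\end{align}
for every $s\in[T_k,\tau^*)$.

Suppose first that $\zeta$ has an atom at $\tau^*$, which we may take to be positive. Then $\mathrm{e}^{-\Lambda(\tau^*-s)}m(s)$ converges to the mass of this atom as $\Lambda\to\infty$, uniformly in $s$, and the claim follows. Otherwise, by analyticity, we may assume that $\zeta$ has no atoms and a positive density on some interval $[\tau^*-2\delta,\tau^*)$. For $s$ in this interval, \eqref{eq:positive} is clear. For smaller $s$,
\begin{align*}
\mathrm{e}^{\Lambda(s-\tau^*+2\delta)}m(s)\geq\mathrm{e}^{\Lambda\delta}\zeta((\tau^*-\delta,\tau^*])-\|\zeta\|_{\mathrm{TV}},
\end{align*}
which is positive for large $\Lambda$. This proves the claim.

Fix one $\Lambda\geq1$ that works for all block types, and set $\lambda=-\Lambda$. By \eqref{eq:top}, Fubini's theorem, and $Q\geq0$,
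\begin{align*}
\|w_{k+1}(t^\sharp)\|&\geq\Lambda\int_{T_k}^{\tau^*}m(s)Q(w_k(s))\,\mathrm{d}s\\
&\geq c\,\|w_k\|_{I_{j_k}}^2.
\end{align*}
The last step uses \eqref{eq:positive}, $H\succ0$, and the equivalence of norms on the finite-dimensional space of restrictions of $\mathcal{V}_k$ to $I_{j_k}$. Similarly, $\|w_{k+1}(t^\sharp)\|\leq C\|w_{k+1}\|_{I_{j_{k+1}}}$. Hence
\begin{align}\label{eq:lower}
\|w_{k+1}\|_{I_{j_{k+1}}}\geq c_*\|w_k\|_{I_{j_k}}^2
\end{align}
for some $c_*>0$. Iterating gives $c_*\|w_k\|_{\mathcal{I}_k}\geq(c_*\|w_0\|_{I_0})^{2^k}$, and $\|w_0\|_{I_0}>0$ by \eqref{eq:direction}.

\emph{Step 3: The escape rate.} By Lemma \ref{lem:tools}(a), the functions
\begin{align*}
h_k(\lambda)=2^{-k}\log\|w_k\|_{\mathcal{I}_k}
\end{align*}
are subharmonic. By \eqref{eq:upper}, the sequence $h_k+2^{-k}\log\Gamma(R)$ is nonincreasing on the disc $|\lambda|<R$, for every $R$. Therefore $h=\lim_kh_k$ exists, is subharmonic on $\mathbb{C}$, and satisfies $h\leq h_0+\log\Gamma(|\lambda|)$, where $h_0$ is constant. Step 2 shows that $h(-\Lambda)\geq\log(c_*\|w_0\|_{I_0})>-\infty$.

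\emph{Step 4: Return to the actual solutions.} Fix $\lambda=1/\varepsilon>0$. If $h(\lambda)=-\infty$, there is nothing to prove. Otherwise, no $w_k$ vanishes, and we define
\begin{align*}
P_k(r)=\langle\omega_k,w_k\rangle_{L^2(\mathcal{I}_k)}/\|w_k\|_{\mathcal{I}_k}.
\end{align*}
This real polynomial has degree $2^k$ and leading coefficient $\exp(2^kh_k(\lambda))$, and $|P_k(r)|\leq\|\omega_k\|_{\mathcal{I}_k}$. For $\varrho>1$, let $S_k=\{r:|P_k(r)|\leq\varrho^{2^k}\}$. Lemma \ref{lem:tools}(c) gives $|S_k|\leq4\varrho\exp(-h_k(\lambda))$.

Since $T_k\leq Ck$, each $r\in\mathcal{B}_\varepsilon$ belongs to $S_k$ for all large $k$. By Fatou's lemma, $|\mathcal{B}_\varepsilon|\leq4\varrho\exp(-h(\lambda))$. Letting $\varrho\to1$ proves \eqref{eq:length}. \hfill $\blacksquare$
\end{pf}

We now prove Theorem \ref{thm:sensor}.

\begin{pf}
Suppose first that the seeker is not holding. Together with \eqref{eq:sensor}, it forms a linear seeker with state $(x,y)$ and measurement $\phi(u)$. Within $I_j$, the impulse response of this augmented seeker is
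\begin{align*}
\lambda\,\mathrm{e}^{\lambda s}\int_s^tK_j(t,\tau)\,\mathrm{e}^{-\lambda\tau}\,\mathrm{d}\tau,
\end{align*}
which vanishes identically only if $K_j$ does. By Theorem \ref{thm:static}, some solution escapes in finite time. Along it $u$ is unbounded, since the state solves a linear equation driven by $\phi(u)$. Thus we can take $\mathcal{E}=\emptyset$.

Now let the seeker be holding. Since it is responsive, $E_j\not\equiv0$ for some $j$. Move the origin of time to $t_j$, and apply Theorem \ref{thm:rate} with $e=0$ and any $\xi$ satisfying \eqref{eq:direction}. By Lemma \ref{lem:tools}(b), the set $\mathcal{E}=\{\varepsilon\in\mathbb{R}_+:h(1/\varepsilon)=-\infty\}$ has Hausdorff dimension zero. For $\varepsilon\notin\mathcal{E}$, the set $\mathcal{B}_\varepsilon$ has finite measure, so it is not all of $\mathbb{R}$. \hfill $\blacksquare$
\end{pf}

\begin{rem}\normalfont
Finite-dimensional linear time-invariant dynamics before the cost or after the sensor can be absorbed into the seeker. Hence Theorem \ref{thm:sensor} also covers Wiener--Hammerstein plants with one uncertain real sensor pole, provided that the enlarged seeker is responsive. \hfill $\square$
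\end{rem}

\subsection{How Large Can the Stable Region Be?}\label{sec:size}
Semi-global results state that the region of attraction grows without bound as $\varepsilon\to0$. Theorem \ref{thm:rate} limits the speed of this growth.

\begin{cor}\label{cor:size}\normalfont
Under the assumptions of Theorem \ref{thm:rate}, there is $C$ with the following property. For all $\delta\in(0,1)$ and $\sigma\geq\Lambda$, the bound
\begin{align*}
|\mathcal{B}_\varepsilon|\leq4\exp\big(C/(\delta\varepsilon)\big)
\end{align*}
holds for all $1/\varepsilon\in[\sigma,2\sigma]$ outside a set of measure at most $\delta\sigma$.
\end{cor}
\begin{pf}
By Lemma \ref{lem:mean} and Markov's inequality, $|h|\leq C\sigma/\delta$ on $[\sigma,2\sigma]$ outside such a set. Now use \eqref{eq:length} and $\sigma\leq1/\varepsilon$. \hfill $\blacksquare$
\end{pf}

The order $\mathrm{e}^{C/\varepsilon}$ is attained by a PRLI that waits before it listens. Take a UPE function that vanishes on $[0,1/2]$, for instance $v_i(\tau)=2\sin(4\pi i\tau)$ on $[1/2,1]$, $i=1,\dots,n$.

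\begin{prop}\label{prop:deadtime}\normalfont
Consider \eqref{eq:prli}, \eqref{eq:sensor} with such a $v$, a quadratic cost, and $\gamma\|H\|<2$. There is $C$ such that, for each $a>0$ and all sufficiently small $\varepsilon$, every solution with
\begin{align*}
\max\{\|\hat u_0-u^\star\|,|y(0)-\phi^\star|\}\leq\mathrm{e}^{1/(5\varepsilon)}
\end{align*}
is bounded and satisfies $\limsup_k\|\hat u_k-u^\star\|\leq Ca$.
\end{prop}
\begin{pf}
Let $\tilde u_k=\hat u_k-u^\star$ and $\Delta_k=y(k)-\phi(\hat u_k)$. Let $v_\lambda$ solve $\dot v_\lambda=\lambda(v-v_\lambda)$ with $v_\lambda(0)=0$. Solving \eqref{eq:sensor} over one period gives, for any UPE function,
\begin{align}\label{eq:prli-sensor}
\tilde u_{k+1}=(I-\gamma P_\lambda H)\tilde u_k-\frac{\gamma}{a}\ell_\lambda\Delta_k+ac_\lambda.
\end{align}
Here $P_\lambda=\int_0^1vv_\lambda^\top\mathrm{d}\tau$ and $\ell_\lambda=\int_0^1v\,\mathrm{e}^{-\lambda\tau}\mathrm{d}\tau$. The vector $c_\lambda$ does not depend on $a$ or on the state, and it is bounded uniformly in $\lambda>0$.

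As $\lambda\to\infty$, we have $P_\lambda\to I$. Thus $\|I-\gamma P_\lambda H\|\leq\varrho$ for a fixed $\varrho<1$ and all large $\lambda$. The dead time gives $\|\ell_\lambda\|\leq C\mathrm{e}^{-\lambda/2}$. Put $R=\mathrm{e}^{\lambda/5}$. As long as $\|\tilde u_i\|\leq R$ for all $i\leq k$, we have $|\Delta_k|\leq CR^2$, and hence
\begin{align*}
\|\tilde u_{k+1}\|\leq\varrho\|\tilde u_k\|+Ca+Ca^{-1}\mathrm{e}^{-\lambda/10}.
\end{align*}
For large $\lambda$, the last term is at most $a$ and the right-hand side is at most $R$. Both claims follow by induction. \hfill $\blacksquare$
\end{pf}

\subsection{Linear Plants with Quadratic Output}
The vector field in \eqref{eq:sensor} is quadratic in $u$. The obstruction persists for plants with linear dynamics.

\begin{thm}\label{thm:lq}\normalfont
For every responsive linear seeker and every quadratic cost $\phi$, there is a family of linear time-invariant plants of fixed order, indexed by $\varepsilon\in\mathbb{R}_+$, such that:
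\begin{enumerate}
\item all poles have real part $-1/\varepsilon$;
\item the output is a strongly convex quadratic function of the state, and the steady-state output is $\phi(u)$;
\item for all $\varepsilon$ outside a set of Hausdorff dimension zero, the closed loop has an unbounded solution.
\end{enumerate}
\end{thm}
\begin{pf}
Given an integer $\ell\geq0$ and $\bar T>0$, let $\nu_l=2\pi l/\bar T$ for $|l|\leq\ell$. With states $\theta_l\in\mathbb{C}^n\cong\mathbb{R}^{2n}$, define
\begin{align*}
\dot\theta_l&=(-\lambda+\mathrm{i}\nu_l)\theta_l+u,\\
y&=\phi^\star+\frac{\chi}{2}\sum_{|l|\leq\ell}\Big\|H^{1/2}\Big(\theta_l-\frac{u^\star}{\lambda-\mathrm{i}\nu_l}\Big)\Big\|^2,
\end{align*}
where $\chi^{-1}=\sum_{|l|\leq\ell}(\lambda^2+\nu_l^2)^{-1}$. Items (1) and (2) hold by construction.

If the seeker is not holding, take $\ell=0$ and absorb the linear dynamics into the seeker. Within $I_j$, the impulse response from $y$ to $\theta_0$ is $\int_s^t\mathrm{e}^{-\lambda(t-\tau)}K_j(\tau,s)\,\mathrm{d}\tau$. For some $j$ it is not identically zero, so Theorem \ref{thm:static} gives item (3).

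If the seeker is holding, choose the origin of time, $\xi$, and $e=0$ as in the proof of Theorem \ref{thm:sensor}. Fix the initial plant state, and let $\bar T$ be the largest block length. We follow the proof of Theorem \ref{thm:rate}. The plant state at $T_k$ has degree less than $2^k$ in $r$. Hence \eqref{eq:top-a} holds with $Y_\lambda$ replaced by $\chi Z_\lambda$, where
\begin{align*}
Z_\lambda[w](\tau)=\frac12\sum_{|l|\leq\ell}\int_{T_k}^\tau\!\int_{T_k}^\tau&\cos(\nu_l(s-s'))\,\mathrm{e}^{-\lambda(2\tau-s-s')}\\
&\times w(s)^\top Hw(s')\,\mathrm{d}s\,\mathrm{d}s'.
\end{align*}
For $\lambda>0$, the factor $\chi$ only multiplies $w_k$ by $\chi^{2^k-1}$, which adds $\log\chi$ to $h$. We may therefore omit it. The operator $Z_\lambda$ is entire in $\lambda$, and \eqref{eq:upper} still holds.

Take $\Lambda$, $\zeta$, $\tau^*$, and $m$ from Step 2, and set $\lambda=-\Lambda/2$. By Parseval's identity, for real $w$ the quantity $Z_\lambda[w](\tau)$ increases to $\bar T\int_{T_k}^\tau\mathrm{e}^{\Lambda(\tau-s)}Q(w(s))\,\mathrm{d}s$ as $\ell\to\infty$. By dominated convergence,
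\begin{align*}
\int Z_\lambda[w]\,\mathrm{d}\zeta\;\longrightarrow\;\bar T\int_{T_k}^{\tau^*}m(s)Q(w(s))\,\mathrm{d}s.
\end{align*}
Both sides are quadratic forms on the finite-dimensional space of restrictions of $\mathcal{V}_k$ to $[T_k,\tau^*]$, and the limit is positive definite. Fix $\ell$ so large that the left-hand side is positive definite for all block types. Then \eqref{eq:lower} holds at $\lambda=-\Lambda/2$. Steps 3 and 4 and Lemma \ref{lem:tools}(b) now give item (3). \hfill $\blacksquare$
\end{pf}

\section{Interconnections with Dynamic Plants: Actuator Lags}\label{sec:actuator}
We now move the lag to the other side of the cost:
\begin{align}\label{eq:actuator}
\varepsilon\dot\theta=u-\theta,\qquad y=\phi(\theta).
\end{align}
This is the plant simulated in \cite[Example 3]{prli}.

\subsection{Shaping the Update: The Main Idea}
Let $\rho=\mathrm{e}^{-1/\varepsilon}\in(0,1)$. While $u$ is constant, the samples of a quadratic cost at integer times $i$ are combinations of $1$, $\rho^i$, and $\rho^{2i}$. Their differences $z_i$ are combinations of $\rho^i$ and $\rho^{2i}$. Hence they satisfy
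\begin{align}\label{eq:identity}
\rho^3z_0-\rho^2z_1-\rho z_1+z_2=0.
\end{align}
Up to its sign, the left-hand side is also the transient that remains after four consecutive input steps of sizes $z_0,-z_1,-z_1,z_2$. An update made of these four steps therefore leaves no transient, whatever the value of $\rho$.

Let $v_k$ run periodically through $\mathbf{e}_1,\dots,\mathbf{e}_n,-\mathbf{e}_1,\dots,-\mathbf{e}_n$, where $\mathbf{e}_i$ are the coordinate vectors. The $k$th cycle has length $7$, and its local time is $\tau=t-7k$. Set
\begin{align*}
z_i=y|_{\tau=i+1}-y|_{\tau=i+2},\qquad i=0,1,2.
\end{align*}
Given $a,\gamma>0$, the seeker applies
\begin{subequations}\label{eq:shaped}
\begin{align}
u=\hat u_k+v_k\cdot\begin{cases}
a,&\tau\in[0,1),\\
0,&\tau\in[1,4),\\
-\frac{\gamma}{a}z_0,&\tau\in[4,5),\\
-\frac{\gamma}{a}(z_0-z_1),&\tau\in[5,6),\\
-\frac{\gamma}{a}(z_0-2z_1),&\tau\in[6,7),
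\end{cases}
\end{align}
and then updates
\begin{align}
\hat u_{k+1}=\hat u_k-\frac{\gamma}{a}v_k(z_0-2z_1+z_2).
\end{align}
\end{subequations}
The stored samples are reset to zero at the end of each cycle. This is a holding linear seeker of period $14n$, and $\varepsilon$ does not appear in it.

\subsection{Global Stability for Every Time Constant}
\begin{thm}\label{thm:actuator}\normalfont
Let $a>0$, $L>0$, and $0<\gamma\leq1/(16n^2L)$. Let $\phi$ be a quadratic cost with $\mu I\preceq H\preceq LI$ for some $\mu>0$. Then, for every $\varepsilon\in\mathbb{R}_+$, the loop \eqref{eq:actuator}, \eqref{eq:shaped} has a globally asymptotically stable periodic solution. Along this solution,
\begin{align}\label{eq:residual}
\|u(t)-u^\star\|\leq11\,(nL/\mu)^{3/2}\,a,\qquad\forall\,t.
\end{align}
\end{thm}
\begin{pf}
\emph{Step 1: The loop is a cascade.} Let $\tilde u_k=\hat u_k-u^\star$ and $\sigma_k=\theta|_{\tau=1}-\hat u_k$. For $i=0,\dots,3$, we have $\theta|_{\tau=i+1}=\hat u_k+\rho^i\sigma_k$. Therefore
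\begin{align*}
z_i=(1-\rho)\rho^i\sigma_k^\top H\tilde u_k+(1-\rho^2)\rho^{2i}Q(\sigma_k),
\end{align*}
and \eqref{eq:identity} holds. Adding the effects of the steps at $\tau=4,5,6,7$, we obtain
\begin{align*}
\theta|_{\tau=7}-\hat u_{k+1}&=\rho^6\sigma_k\\
&\quad+\frac{\gamma}{a}v_k(\rho^3z_0-\rho^2z_1-\rho z_1+z_2),
\end{align*}
which equals $\rho^6\sigma_k$. Hence, with $\nu=\rho^7$,
\begin{subequations}\label{eq:cascade}
\begin{align}
\sigma_{k+1}&=\nu\sigma_k+(1-\rho)av_{k+1},\label{eq:cascade-a}\\
\tilde u_{k+1}&=\tilde u_k-\frac{\gamma}{a}(1-\rho)^3v_k\sigma_k^\top H\tilde u_k\nonumber\\
&\quad-\frac{\gamma}{a}(1-\rho^2)^3v_kQ(\sigma_k).\label{eq:cascade-b}
\end{align}
\end{subequations}
Equation \eqref{eq:cascade-a} is exponentially stable and does not involve $\tilde u_k$. Its periodic solution is $(1-\rho)as_k$, where
\begin{align*}
s_k=\sum_{i\geq0}\nu^iv_{k-i}=\frac{1}{1+\nu^n}\sum_{i=0}^{n-1}\nu^iv_{k-i}.
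\end{align*}
Any $n$ consecutive vectors $v_k$ are orthonormal, so $\|s_k\|\leq\sqrt n$. Along this periodic solution, \eqref{eq:cascade-b} becomes
\begin{align}\label{eq:limit}
\tilde u_{k+1}=\tilde u_k-\alpha v_k(s_k^\top H\tilde u_k+\varphi_k),
\end{align}
where $\alpha=\gamma(1-\rho)^4$ and $\varphi_k=a(1+\rho)^3(1-\rho)Q(s_k)$. Since $(1+\rho)^3(1-\rho)\leq2$, we have $|\varphi_k|\leq anL$.

\emph{Step 2: Equation \eqref{eq:limit} is exponentially stable.} Let $S$ be the orthogonal matrix with $Sv_k=v_{k+1}$, and let $P=(I-\nu S)^{-1}$. Then $s_k^\top=v_k^\top P$, so the sum of $v_ks_k^\top$ over $n$ consecutive indices equals $P$. In particular, $\|P\|\leq n$. For any $G\in\mathbb{R}^n$ and $\zeta=PG$, we have $\zeta-G=\nu S\zeta$, and so
\begin{align}\label{eq:passive}
2G^\top PG-\|G\|^2=\|\zeta\|^2-\|\zeta-G\|^2\geq0.
\end{align}
Run \eqref{eq:limit} for $n$ steps from $\tilde u_k$, with $\varphi=0$. Put $G=H\tilde u_k$ and $D=\tilde u_{k+n}-\tilde u_k$. The $n$ increments are mutually orthogonal, so each partial sum has norm at most $\|D\|$. It follows that
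\begin{align*}
\|D+\alpha PG\|\leq\alpha nL\|D\|.
\end{align*}
Since $\alpha nL\leq1/2$, this gives $\|D\|\leq2\alpha n\|G\|$. Using \eqref{eq:passive} and $\alpha\leq1/(16n^2L)$, we get
\begin{align*}
Q(\tilde u_{k+n})-Q(\tilde u_k)&=G^\top D+Q(D)\\
&\leq\big(-\tfrac{\alpha}{2}+4\alpha^2n^2L\big)\|G\|^2\\
&\leq-\tfrac{\alpha}{4}\|G\|^2\leq-\tfrac{\alpha\mu}{2}Q(\tilde u_k).
\end{align*}
Thus $n$ steps contract the norm $\|H^{1/2}\tilde u\|$ by the factor $1-\alpha\mu/4$. Consequently, \eqref{eq:limit} has a unique periodic solution $\bar u_k$.

\emph{Step 3: Global stability.} By \eqref{eq:cascade-a}, the coefficients of \eqref{eq:cascade-b} differ from those of \eqref{eq:limit} by terms that decay like $\nu^k$. The size of these terms depends continuously on $\sigma_0$, and they vanish if $\sigma_0=(1-\rho)as_0$. Hence $\tilde u_k-\bar u_k$ solves an exponentially stable linear recursion, with a summable perturbation of its matrices and a geometrically decaying forcing term. By the discrete Gronwall inequality, $\tilde u_k-\bar u_k$ tends to zero geometrically, uniformly over bounded sets of initial data, and it stays small if the initial deviation is small.

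The pair $(\tilde u_k,\sigma_k)$ is an invertible affine function of the state at the start of cycle $k$. Within a cycle, the state depends continuously on the state at any earlier time of that cycle. This proves global asymptotic stability from every initial time.

\emph{Step 4: The residual.} Run \eqref{eq:limit} for $n$ steps from zero. As in Step 2, the displacement satisfies $\|D\|\leq\alpha nL\|D\|+\alpha aLn^{3/2}$, so $\|D\|\leq2\alpha aLn^{3/2}$. Combining this with the contraction gives
\begin{align*}
\|\bar u_k\|\leq\frac{4}{\alpha\mu}\sqrt{\frac{L}{\mu}}\;2\alpha aLn^{3/2}=8(nL/\mu)^{3/2}a.
\end{align*}
Along the periodic solution, $|z_i|\leq a\sqrt nL\|\bar u_k\|+a^2nL/2$. Therefore $\|u-\hat u_k\|\leq a+\frac{3}{16}\|\bar u_k\|$ throughout the cycle, and \eqref{eq:residual} follows. \hfill $\blacksquare$
\end{pf}

\begin{rem}\normalfont
Neither the admissible gain nor the bound \eqref{eq:residual} depends on $\varepsilon$, although the speed of convergence does. The cancellation \eqref{eq:identity} relies on the cost being exactly quadratic and on all channels having the same first-order lag. Theorem \ref{thm:lq} shows that no linear seeker extends the result to all stable linear plants with quadratic output. \hfill $\square$
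\end{rem}

\section{Examples}\label{sec:examples}
The following examples are worked out analytically.

\begin{example}\normalfont
Consider the classical scalar loop with washout and low-pass filters \cite{krstic2000}:
\begin{align*}
u&=\hat u+a\sin\omega t,&\dot\eta&=\omega_h(y-\eta),\\
\dot{\hat u}&=-k\xi,&\dot\xi&=\omega_l((y-\eta)\sin\omega t-\xi).
\end{align*}
Its impulse response satisfies $\partial_tK(s,s)=-k\omega_l\sin\omega s\not\equiv0$. By Theorem \ref{thm:static}, for all positive parameters and every quadratic cost, some initial time and state $(\hat u,\xi,\eta)$ lead to finite escape. By Corollary \ref{cor:smooth}, no additional finite-dimensional linear time-invariant filter prevents this, unless it disconnects the measurement.
\end{example}

\begin{example}\label{ex:tuned}\normalfont
Given $\lambda_1,\dots,\lambda_m>0$, choose a polynomial UPE function whose entries are orthogonal to each $\mathrm{e}^{-\lambda_i\tau}$. For $\lambda=\lambda_i$, we then have $\ell_\lambda=0$, and \eqref{eq:prli-sensor} is affine in $\tilde u_k$. If $b\neq0$ and $\zeta=b^\top v_\lambda$, then
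\begin{align*}
b^\top P_\lambda b=\int_0^1(\zeta+\dot\zeta/\lambda)\zeta\,\mathrm{d}\tau\geq\int_0^1\zeta^2\,\mathrm{d}\tau>0.
\end{align*}
Thus $-P_\lambda H$ is Hurwitz, with Lyapunov matrix $H$. For small $\gamma$, the loop \eqref{eq:prli}, \eqref{eq:sensor} therefore converges from every initial state when $\varepsilon=1/\lambda_i$. The set $\mathcal{E}$ in Theorem \ref{thm:sensor} can thus contain any prescribed finite set.
\end{example}

\begin{example}\label{ex:prli}\normalfont
Consider the PRLI \eqref{eq:prli} with the actuator lag \eqref{eq:actuator} and a quadratic cost. Let $\tilde u_k=\hat u_k-u^\star$ and $m_k=1+\|\theta(k)-u^\star\|$. On the $k$th period, $\theta-u^\star=(1-\mathrm{e}^{-\lambda\tau})\tilde u_k+O(m_k)$. Hence $m_{k+1}=O(m_k+\|\tilde u_k\|)$ and
\begin{align*}
\tilde u_{k+1}=-\frac{\gamma}{a}\psi(\lambda)Q(\tilde u_k)+O\big(m_k(m_k+\|\tilde u_k\|)\big),
\end{align*}
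where $\psi(\lambda)=\int_0^1v(\tau)(1-\mathrm{e}^{-\lambda\tau})^2\mathrm{d}\tau$. For $i\geq2$, the $i$th Taylor coefficient of $\psi$ is a nonzero multiple of $\int_0^1\tau^iv\,\mathrm{d}\tau$. These moments cannot all vanish, so the zeros of $\psi$ are isolated.

If $\psi(\lambda)\neq0$ and $R$ is large, the region $\|\tilde u_k\|\geq\max\{R^2,Rm_k\}$ is forward invariant, and in it $\|\tilde u_{k+1}\|\geq c\|\tilde u_k\|^2\geq2\|\tilde u_k\|$. So \eqref{eq:prli} has unbounded solutions for all but a discrete set of time constants. The simulation in \cite{prli} is unaffected, because it projects onto a compact set.
\end{example}

\section{Conclusion}\label{sec:conclusion}
For periodic linear seekers with piecewise analytic coefficients, the resetting structure introduced in \cite{prli} is necessary for global stability on quadratic costs. Within this class, semi-global guarantees for dynamic plants cannot in general be made global, because almost every first-order sensor lag produces unbounded solutions. A first-order actuator lag behaves differently: one linear seeker handles all time constants without time-scale separation.

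The impossibility results do not apply to controllers with saturation, normalization, or projection, or to aperiodic schedules. They show that a global guarantee under an uncertain sensor lag requires leaving the class of Definition \ref{def:seeker}. Two questions remain open: whether the exceptional set in Theorem \ref{thm:sensor} can be uncountable, and whether two unknown actuator lags already defeat every linear seeker.

\end{document}
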